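# Lower bounds on the robustness of smooth networks that are asymptotically exact on chaotic Gaussian networks of nearly linear depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiently computable lower bounds on the size of adversarial perturbations tend to deteriorate exponentially with depth. For multilayer perceptrons whose activations have $k+1$ bounded derivatives, we give a deterministic lower bound $\rho_k$. It is computable in polynomial time for fixed $k$ and is never smaller than the bound of Peck et al. We prove that it is asymptotically exact on Gaussian networks with a tanh-like activation in the chaotic phase. Let $0<\alpha<(k+1)/(k+3)$, and let the width be $n$, the depth $L\le n^\alpha$, and the input dimension between $n^{1-\alpha}$ and a polynomial in $n$. Then at a fixed normalized input, $\rho_k$ is $1-o(1)$ times the true robustness with high probability. For tanh, this reaches depth $n^{1-\varepsilon}$ for every $\varepsilon>0$. On the same networks without biases, the standard bounds based on global Lipschitz constants, global curvature, or products of layerwise local Lipschitz constants recover at most a fraction $\sqrt n\,e^{-\Omega(L)}$ of the robustness.

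## 1 Introduction

A small change to the input of a neural network can change its prediction. A lower bound on the size of such a change certifies the prediction, but it measures robustness only if it is close to the truth.

Peck et al. [2017, Theorem 4.1] derived such a bound for multilayer perceptrons (MLPs) with smooth activations. It combines the Jacobian at the input with a global bound on second derivatives. Later work improved the curvature estimate considerably. To our knowledge, however, no published polynomial-time certificate has been shown to come within a constant factor of the truth on smooth random networks of growing depth.

We prove three results.

1. For every MLP whose activations have $k+1$ bounded derivatives, an explicit number $\rho_k$ lies between the bound of Peck et al. and the true robustness (Theorem 4.2). The case $k=1$ uses exactly their assumptions.
2. On the chaotic Gaussian networks of Assumption 5.1, the ratio of $\rho_k$ to the true robustness tends to 1 (Theorem 5.2). Order $k=1$ reaches depth $n^{1/2-\varepsilon}$, and order $k=\lceil2/\varepsilon\rceil$ reaches depth $n^{1-\varepsilon}$.
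3. On these networks, with zero biases, three standard families of bounds lose a factor exponential in the depth, even if their constants are computed exactly (Theorem 5.3).

The method treats the nonlinearity of each neuron as an error and carries it to later layers by the exact Jacobians at the input. The rows of these Jacobians are nearly orthogonal, which is easy to check. This certifies that no perturbation can move many neurons by a large amount.

## 2 Related work

Hein and Andriushchenko [2017] and Fazlyab et al. [2019] certify robustness through Lipschitz constants. Singla and Feizi [2020] use global curvature bounds. Entesari et al. [2024] add bounds anchored at the input, and their two-sided certificate is the model for Lemma 4.1. Closest to our construction are the end-to-end Taylor bounds of Entesari and Fazlyab [2026], who control the second-order remainder by a compositional bound on the Lipschitz constant of the Hessian.

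Relaxation methods form another line of work (Zhang et al. [2018], Chiu et al. [2025]). Among them, Dvijotham et al. [2018] give a priori guarantees for one hidden layer. We do not claim to dominate all these methods on every network. Our advance is the approximation guarantee at large depth.

The robustness of random networks is studied by De Palma et al. [2021], Bartlett et al. [2021] and Montanari and Wu [2022]. Their estimates hold with high probability and do not provide a certificate for given weights.

We borrow several tools. Separating a linear part from each activation and unrolling the network is the loop transformation of Fazlyab et al. [2023]. The block argument in Lemma A.2, and the splitting of a perturbation into parts bounded in $\ell_2$ and $\ell_\infty$, follow Allen-Zhu et al. [2019]. Liu et al. [2020] observed that small backpropagated entries force small curvature. The use of coherence comes from sparse recovery (Donoho and Elad [2003]), and the chaotic phase is that of Poole et al. [2016].

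## 3 Theoretical framework

Let $f$ be an MLP with layers
$$h_0=x\in\mathbb R^d,\qquad z_l=V_lh_{l-1}+b_l,\qquad h_l=g_l(z_l)\in\mathbb R^{n_l}\quad(1\le l\le L),$$
and put $n_0=d$. It predicts the class with the largest logit $w_c\cdot h_L+b^{\rm out}_c$. Fix an input $x$ at which the maximizer $c$ is unique. The robustness at $x$ is
$$\Delta_{\rm adv}(x;f)=\inf\{\|r\| : f(x+r)\ne c\}.$$

For a rival class $c'\ne c$, let $\varphi$ be the logit of $c$ minus that of $c'$, and let $w=w_c-w_{c'}$. We suppress $c'$ in the notation.

Unmarked norms are Euclidean or spectral. For a matrix $X$, we write $|X|_{\max}$ for its largest absolute entry and $\operatorname{row}(X)$ for its largest row norm. The coherence $\operatorname{coh}(X)$ is the largest absolute inner product of two distinct rows.

All Jacobians are evaluated at $x$. With $D_l=\operatorname{diag}(g_l'(z_l))$, put
$$J_{li}=D_lV_l\cdots D_{i+1}V_{i+1},\qquad J_{ll}=I,\qquad K_{li}=V_lJ_{l-1,i},\qquad \delta_l=J_{Ll}^Tw.$$
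In particular $\nabla\varphi(x)=\delta_0$.

The bound of Peck et al. is the positive root $\rho_P$ of
$$\|J_{L0}\|\rho+\tfrac12M\sqrt{n_L}\,\rho^2=\min_{c'\neq c}\frac{\varphi(x)}{\|w\|}.\tag{1}$$
Here $M=M_L$ is the output of their Algorithm A.1. If $|g_l'|\le A_l$, $|g_l''|\le B_l$, and $s_l$ is the largest absolute row sum of $V_l$, then
$$\Lambda_0=1,\quad M_0=0,\quad \Lambda_l=A_ls_l\Lambda_{l-1},\quad M_l=B_ls_l^2\Lambda_{l-1}^2+A_ls_lM_{l-1}.\tag{2}$$

## 4 Lower bounds on robustness

### 4.1 Softmax output layers

At the output, it suffices to control the error of linearizing the margins.

**Lemma 4.1.** *Suppose that for each rival class, $|\varphi(x+r)-\varphi(x)-\delta_0\cdot r|\le E$ whenever $\|r\|\le\rho$. The number $E$ may depend on the class.*

1. *If $\rho\|\delta_0\|+E<\varphi(x)$ for every rival class, then $\Delta_{\rm adv}(x;f)\ge\rho$.*
2. *If $\rho\|\delta_0\|-E>\varphi(x)$ for some rival class, then $\Delta_{\rm adv}(x;f)\le\rho$.*

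### 4.2 Fully-connected layers

Fix $k\ge1$. Assume that each $g_l$ has bounded derivatives of orders $1,\dots,k+1$, and choose $\beta$ with $|g_l^{(s)}|\le\beta\,s!$ for $2\le s\le k+1$.

**Taylor coefficients.** Let $\Pi$ be the set of ordered tuples $\pi=(j_1,\dots,j_s)$ with $2\le s\le k+1$ and entries in $\{1,\dots,k\}$. Write $|\pi|=j_1+\dots+j_s$. Let $X\odot X'$ be the matrix whose $p$-th row is the tensor product of the $p$-th rows of $X$ and $X'$.

Put $Z_l^{(1)}=K_{l0}$. For $2\le j\le k$, define the $n_l\times d^j$ matrices
$$Y_l^{(j)}=\sum_{\pi\in\Pi,\,|\pi|=j}\operatorname{diag}\Big(\frac{g_l^{(s)}(z_l)}{s!}\Big)\big(Z_l^{(j_1)}\odot\cdots\odot Z_l^{(j_s)}\big),$$
$$H_l^{(j)}=\sum_{i=1}^lJ_{li}Y_i^{(j)},\qquad Z_l^{(j)}=V_lH_{l-1}^{(j)}.\tag{3}$$
Let $T^{(j)}$ be $w^TH_L^{(j)}$, reshaped as a $d\times d^{j-1}$ matrix.

**Sizes of the Taylor terms.** Given $\rho>0$, put
$$a_{lj}=\rho^j\operatorname{row}(Z_l^{(j)}),\qquad \tau_{lj}=\rho^j\sqrt{2\operatorname{coh}(Z_l^{(j)})},\qquad N_{l1}=\rho\|K_{l0}\|.$$
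For a tuple with one entry, let $Q_l(j)=N_{lj}$. For $\pi\in\Pi$, rearranged so that $j_1$ is a largest entry, let
$$Q_l(\pi)=N_{lj_1}\prod_{p=2}^s\tau_{lj_p}+\sqrt{2s}\prod_{p=1}^sa_{lj_p},\qquad Q_l'(\pi)=N_{lj_1}Q_l(j_2,\dots,j_s).\tag{4}$$
The remaining numbers $N_{lj}$ are
$$N_{lj}=\beta\sum_{1\le i<l}\|K_{li}\|\sum_{\pi\in\Pi,\,|\pi|=j}Q_i(\pi)\qquad(2\le j\le k).\tag{5}$$

**Remainders.** For $l=1,\dots,L$, put
$$\begin{aligned}
\omega_l&=\sum_{1\le i<l}\|K_{li}\|R_i,& R_l&=\beta\Big[\Big(2\sum_{j\le k}a_{lj}+\omega_l'\Big)\omega_l+\sum_{\pi\in\Pi,\,|\pi|>k}Q_l(\pi)\Big],\\
\omega_l'&=\sum_{1\le i<l}|K_{li}|_{\max}R_i',& R_l'&=\beta\Big[\Big(2\sum_{j\le k}N_{lj}+\omega_l\Big)\omega_l+\sum_{\pi\in\Pi,\,|\pi|>k}Q_l'(\pi)\Big].
\end{aligned}\tag{6}$$
Finally, let
$$E_k(\rho)=\sum_{j=2}^k\|T^{(j)}\|\rho^j+\sum_{l=1}^L\|\delta_l\|_\infty R_l'.\tag{7}$$
This is a polynomial in $\rho$ with nonnegative coefficients and no constant term.

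**Theorem 4.2.** *Let $f$ be an MLP whose activations have bounded derivatives of orders $1,\dots,k+1$. Let $\rho_k$ be the supremum of those $\rho$ for which*
$$\rho\|\delta_0\|+\min\big\{E_k(\rho),\ \tfrac12M\|w\|_1\rho^2\big\}<\varphi(x)\quad\text{for every rival class.}\tag{8}$$
*Then $\rho_P\le\rho_k\le\Delta_{\rm adv}(x;f)$.*

The second entry of the minimum only ensures that $\rho_k\ge\rho_P$. The tightness result below uses the first.

> **Algorithm 4.1: Computation of $\rho_k$**
>
> 1. Evaluate the network at $x$. Form the Jacobians and the matrices (3).
> 2. Compute the norms and coherences used in (4)–(7).
> 3. For a trial radius $\rho$, evaluate (4)–(7) layer by layer and test (8).
> 4. Bisect on $\rho$ and return the largest accepted radius.

For fixed $k$, a fixed number of classes and widths at most $n$, the first two steps take $\tilde O(L^2n^3+Ln^2d^k+d^{k+1})$ arithmetic operations. Each trial takes $O(L^2)$ more. We count an evaluation of $g_l$ or its derivatives as one operation.

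The proofs are unchanged if each spectral norm is overestimated by a factor of at most 2. For a matrix $X$ with $m$ rows, $(\operatorname{tr}(XX^T)^p)^{1/2p}$ is such an estimate once $2p\ge\log_2m$, and repeated squaring computes it.

## 5 Tightness on random networks

Let $\xi$ be a standard Gaussian variable.

**Assumption 5.1.** All hidden layers have width $n$, and the number of classes is fixed.

1. All layers use an odd activation $g$ with $|g|\le1$ and $g'(0)=1$. Its derivative is positive and nonincreasing on $[0,\infty)$.
2. All parameters are independent centered Gaussians. Weights, including output weights, have variance $\sigma^2$ divided by their fan-in. Biases have variance $\sigma_b^2\ge0$. The input is fixed, with $\|x\|^2=d$.
3. The network is *chaotic*. That is, for
$$\Psi(q)=\sigma^2\,\mathbb E g(\sqrt q\,\xi)^2+\sigma_b^2,\qquad \chi(q)=\sigma^2\,\mathbb E g'(\sqrt q\,\xi)^2,$$
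the largest fixed point $q_*$ of $\Psi$ satisfies $\chi(q_*)>1$.

The hyperbolic tangent satisfies Item 1 and has bounded derivatives of all orders. Item 3 is automatic when $\sigma_b=0$ and $\sigma>1$. Indeed, $\Psi(q)/q\to\sigma^2$ as $q\to0$, so $q_*>0$. The Gaussian Poincaré inequality, which is strict for non-affine functions, then gives $q_*=\Psi(q_*)<q_*\chi(q_*)$.

"With high probability" will mean with probability tending to 1 as $n\to\infty$.

**Theorem 5.2.** *Fix $k\ge1$, $0<\alpha<(k+1)/(k+3)$ and $C_0\geq 1$. Suppose that Assumption 5.1 holds, that $g$ has bounded derivatives of orders $1,\dots,k+1$, and that*
$$L\le n^\alpha,\qquad n^{1-\alpha}\le d\le n^{C_0}.$$
*There is $\zeta=\zeta(k,\alpha)>0$ such that, with high probability,*
$$(1-n^{-\zeta})\,\Delta_{\rm adv}(x;f)\le\rho_k\le\Delta_{\rm adv}(x;f).$$

For comparison, let $\operatorname{Lip}$ denote the exact global Lipschitz constant.

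**Theorem 5.3.** *In the setting of Theorem 5.2, let $\sigma_b=0$ and $\sigma>1$. There is $\zeta'>0$ such that, with high probability and for every rival class, each of*
$$\rho_P,\qquad \frac{\varphi(x)}{\operatorname{Lip}(\varphi)},\qquad \sqrt{\frac{2\varphi(x)}{\operatorname{Lip}(\nabla\varphi)}},\qquad \frac{\varphi(x)}{\|w\|\prod_l\|D_lV_l\|}$$
*is at most $\sqrt n\,e^{-\zeta'L}\Delta_{\rm adv}(x;f)$.*

The second quantity is the best radius obtained by dividing the margin by a global Lipschitz constant. The third bounds every quadratic Taylor certificate with a global curvature constant. The fourth bounds every certificate that divides the margin by a product of Lipschitz constants of the layers, however locally these are computed.

## 6 Conclusion and future work

On chaotic Gaussian tanh networks of depth up to $n^{1-\varepsilon}$, in the range of input dimensions above, robustness can be certified with vanishing relative error in polynomial time. The exponent of the running time grows like $1/\varepsilon$.

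The certificate is valid for trained networks too, but we prove no tightness result for them and report no experiments. We also leave open the critical case $\chi(q_*)=1$, depths of order $n$, and nonsmooth activations.

## A Proofs of the bounds

### A.1 Softmax output layers

*Proof of Lemma 4.1.* In the first case, every margin stays positive on the ball of radius $\rho$. In the second, $r=-\rho\delta_0/\|\delta_0\|$ makes one margin negative. □

### A.2 Fully-connected layers

**Lemma A.1.** *If $\|r\|\le\rho$, then $|\varphi(x+r)-\varphi(x)-\delta_0\cdot r|\le E_k(\rho)$.*

*Proof.* Let $u_l=z_l(x+r)-z_l(x)$ and $e_l=g_l(z_l+u_l)-g_l(z_l)-D_lu_l$. The change in $h_l$ is $D_lV_l$ times the change in $h_{l-1}$, plus $e_l$. Unrolling this relation gives
$$u_l=K_{l0}r+\sum_{1\le i<l}K_{li}e_i,\qquad \varphi(x+r)-\varphi(x)=\delta_0\cdot r+\sum_{l=1}^L\delta_l\cdot e_l.$$
Put
$$y_{lj}=Z_l^{(j)}r^{\otimes j},\qquad y_l=\sum_{j=1}^ky_{lj},\qquad v_l=u_l-y_l,\qquad \epsilon_l=e_l-\sum_{j=2}^kY_l^{(j)}r^{\otimes j}.$$
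Subtracting the terms defined by (3), we find
$$v_l=\sum_{1\le i<l}K_{li}\epsilon_i,\qquad \varphi(x+r)-\varphi(x)-\delta_0\cdot r=\sum_{j=2}^kr^TT^{(j)}r^{\otimes(j-1)}+\sum_{l=1}^L\delta_l\cdot\epsilon_l.\tag{9}$$

Let $y_{l\pi}$ be the coordinatewise product of $y_{lj_1},\dots,y_{lj_s}$. We show by induction on $l$ that
$$\|y_{lj}\|\le N_{lj},\qquad \|y_{l\pi}\|\le Q_l(\pi),\qquad \|y_{l\pi}\|_1\le Q_l'(\pi).\tag{10}$$
The first inequality is immediate for $j=1$. For $j\ge2$ it follows from (3), (5) and the second inequality in earlier layers.

For the second, note that $\|y_{lj}\|_\infty\le a_{lj}$. By Lemma B.1, the coordinates of $y_{lj}$ exceeding $\tau_{lj}$ in absolute value have Euclidean norm at most $\sqrt2a_{lj}$. On the coordinates where none of $y_{lj_2},\dots,y_{lj_s}$ exceeds its threshold, the product has norm at most $N_{lj_1}\prod_{p\ge2}\tau_{lj_p}$. On the other coordinates, its squared norm is at most $2(s-1)\prod_pa_{lj_p}^2$. This proves the second inequality. The third follows by Cauchy–Schwarz.

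Now fix a neuron with activation $g$ and preactivation $z$. The function $\psi(u)=g(z+u)-g(z)-g'(z)u$ satisfies $|\psi'(u)|\le2\beta|u|$. Together with Taylor's theorem, this gives
$$|\psi(y+v)-\psi(y)|\le\beta(2|y|+|v|)|v|,\qquad \Big|\psi(y)-\sum_{s=2}^k\frac{g^{(s)}(z)}{s!}y^s\Big|\le\beta|y|^{k+1}.$$
Expand the powers of $y_l=\sum_jy_{lj}$. The terms with $|\pi|\le k$ are exactly those subtracted in $\epsilon_l$. Hence, coordinatewise,
$$|\epsilon_l|\le\beta(2|y_l|+|v_l|)|v_l|+\beta\sum_{\pi\in\Pi,\,|\pi|>k}|y_{l\pi}|.$$
With (6), (9) and (10), induction on $l$ now yields
$$\|v_l\|\le\omega_l,\qquad\|v_l\|_\infty\le\omega_l',\qquad\|\epsilon_l\|\le R_l,\qquad\|\epsilon_l\|_1\le R_l'.$$
The second identity in (9) finishes the proof. □

*Proof of Theorem 4.2.* By the chain rule and (2), the first and second derivatives of any coordinate of $h_l$ in direction $r$ are everywhere bounded by $\Lambda_l\|r\|_\infty$ and $M_l\|r\|_\infty^2$. Therefore
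$$\operatorname{Lip}(\nabla\varphi)\le M\|w\|_1\le M\sqrt{n_L}\,\|w\|.\tag{11}$$
So both entries of the minimum in (8) bound the linearization error, and Lemma 4.1 gives $\rho_k\le\Delta_{\rm adv}(x;f)$.

Since $\|\delta_0\|\le\|w\|\|J_{L0}\|$, the left side of (8) is at most $\|w\|$ times the left side of (1). Every $\rho<\rho_P$ therefore satisfies (8). □

### A.3 Random networks

Increasing $\alpha$ weakens the hypotheses of Theorem 5.2, so we may assume $\alpha\ge k/(k+2)$. Put
$$\lambda=\log n,\qquad t=n^{(\alpha-1)/4},\qquad S=\sqrt n\,t^{k+2},\qquad\eta=\sqrt n\,t^{k+3}.$$
Then $L\le nt^4$, $n/d\le nt^4$ and $S\ge1$. Moreover, $\eta$ is a negative power of $n$, because $\alpha<(k+1)/(k+3)$.

Constants $C$ do not depend on $n$, $d$, $L$ or the layer. We write $X\lesssim Y$ for $X\le C\lambda^CY$. Estimates involving $w$ are proved for each fixed pair of classes. For such a pair, $w$ is independent of the hidden layers and has law $\mathcal N(0,2\sigma^2I/n)$. A union bound then covers the predicted class.

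Let $\mathcal F_l$ be generated by the first $l$ layers. Define the $\mathcal F_{l-1}$-measurable quantities
$$q_l=\sigma^2\|h_{l-1}\|^2/n_{l-1}+\sigma_b^2,\qquad\chi_l=\chi(q_l),\qquad\gamma_l=\sqrt{\chi_1\cdots\chi_l},$$
and let $\gamma_0=1$. The function $\chi$ is nonincreasing, so $0<\chi(\sigma^2+\sigma_b^2)\le\chi_l\le\sigma^2$.

By Hoeffding's inequality, with high probability
$$\max_{l\le L}|q_{l+1}-\Psi(q_l)|\le n^{-1/4}.\tag{12}$$
Choose $q'>q_*$ with $\kappa:=\sqrt{\chi(q')}>1$. The function $\Psi$ is bounded, continuous and nondecreasing, and $\Psi(q)<q$ for $q>q_*$. Thus (12) gives $q_{l+1}\le\max\{q_l,q'\}-1/C$ for large $n$. After a bounded number of layers we have $q_l\le q'$ permanently, and so
$$\gamma_i/\gamma_l\le C\kappa^{-(l-i)}\qquad(0\le i\le l\le L).\tag{13}$$

We first estimate the Jacobians.

**Lemma A.2.** *With high probability, the following hold for all admissible $l$ and all $i\ge1$:*

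1. *$\|V_l\|\le C$ for $l\ge2$, and $\|J_{li}\|,\|K_{li}\|\le C\sqrt{l-i+1}\,\gamma_l/\gamma_i$;*
2. *$\|J_{l0}\|,\|K_{l0}\|\le C\sqrt{n_l}\,t^2\gamma_l$ and $\|J_{l0}\|_F\le C\sqrt{n_l}\,\gamma_l$;*
3. *$|K_{li}|_{\max}\lesssim n^{-1/2}\gamma_l/\gamma_i$ and $\|\delta_i\|_\infty\lesssim n^{-1/2}\gamma_L/\gamma_i$.*

*Proof.* Let $v\neq0$ be $\mathcal F_{l-1}$-measurable, and consider
$$U=\frac{n_{l-1}\|D_lV_lv\|^2}{n\chi_l\|v\|^2}=\frac1n\sum_{p=1}^n\frac{\sigma^2}{\chi_l}\,g'(z_{l,p})^2\xi_p^2.$$
Given $\mathcal F_{l-1}$, the pairs $(z_{l,p},\xi_p)$ are independent, centered and jointly Gaussian, with variances $q_l$ and 1. Now $\mathbb E[\xi_p^2\mid z_{l,p}]$ is nondecreasing in $|z_{l,p}|$, while $g'(z_{l,p})^2$ is nonincreasing. By Chebyshev's association inequality, each summand has mean at most 1. It is also at most $C\xi_p^2$, hence subexponential. For a constant $0<c_0\le1$ and integers $1\le m\le c_0n$, it follows that
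$$\mathbb E[U^m\mid\mathcal F_{l-1}]\le\mathbb E[e^{m(U-1)}\mid\mathcal F_{l-1}]\le e^{Cm^2/n}.$$
Iterating gives, for a fixed unit vector $v$ and $0\le i<l$,
$$\mathbb E\Big(\frac{n_i\gamma_i^2\|J_{li}v\|^2}{n\gamma_l^2}\Big)^m\le e^{Cm^2(l-i)/n}.\tag{14}$$

Take $m=\lfloor c_0n/(l-i)\rfloor\ge n^{1-\alpha}/C$. By Markov's inequality, the ratio in (14) exceeds a large constant with probability at most $e^{-3m}$. Split the columns of $J_{li}$ into $\lceil n_i/m\rceil$ blocks of at most $m$ columns. The unit sphere of each block has a $\frac12$-net of size at most $5^m$. A union bound over the nets, blocks and layers shows that every block has norm at most $C\sqrt{n/n_i}\,\gamma_l/\gamma_i$.

This also bounds each column, and hence the Frobenius norm. Summing the squared norms of the blocks gives
$$\|J_{li}\|^2\le C(l-i+n/n_i)\,\gamma_l^2/\gamma_i^2.$$
The standard bound on Gaussian matrices gives $\|V_l\|\le C(1+\sqrt{n/n_{l-1}})$ for all $l$. Items 1 and 2 follow, the cases with $J_{ll}=I$ being immediate.

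Finally, $V_l$ is independent of $J_{l-1,i}$, and $w$ is independent of $J_{Li}$. Lemma B.3 and the column bounds give Item 3. □

We also need the gradient to attain the scale $\gamma_L$.

**Lemma A.3.** *In probability, $\|J_{L0}\|_F^2/(n\gamma_L^2)\to1$ and $\|\delta_0\|^2/\gamma_L^2\to2\sigma^2$.*

*Proof.* Let $X=\|J_{L0}\|_F^2/(n\gamma_L^2)$. It is the average of the ratios in (14) over the $d$ coordinate vectors. Jensen's inequality and (14) with $m=2$ give $\mathbb EX^2\le e^{CL/n}$.

Let $P_l$ project onto the orthogonal complement of $h_l$. Condition on $\mathcal F_{l-1}$, $V_lh_{l-1}$ and $b_l$. This fixes $D_l$, $P_l$ and $V_l(I-P_{l-1})$, but leaves the centered Gaussian law of $V_lP_{l-1}$ unchanged. The conditional mean of $\|P_lJ_{l0}\|_F^2$ is therefore at least
$$\frac{\sigma^2}{n_{l-1}}\|P_lD_l\|_F^2\,\|P_{l-1}J_{l-1,0}\|_F^2.$$
Since $\|P_lD_l\|_F^2\ge\operatorname{tr}D_l^2-1$, we obtain
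$$\mathbb E\Big[\frac{\|P_lJ_{l0}\|_F^2}{n_l\gamma_l^2}\,\Big|\,\mathcal F_{l-1}\Big]\ge\Big(1-\frac Cn\Big)\frac{\|P_{l-1}J_{l-1,0}\|_F^2}{n_{l-1}\gamma_{l-1}^2}.$$
Hence $\mathbb EX\ge(1-1/d)(1-C/n)^L$, and $\mathbb E(X-1)^2\to0$.

Given the hidden layers, $\|\delta_0\|^2$ has mean $2\sigma^2\gamma_L^2X$. The ratio of its variance to its squared mean is at most $2\|J_{L0}\|^2/\|J_{L0}\|_F^2$. This is $O(t^4)$ with high probability, so Chebyshev's inequality applies. □

For the higher Taylor coefficients we use the Schatten norm $\|X\|_{S_4}=\|XX^T\|_F^{1/2}$ and the norm $\|\cdot\|_\star$ defined before Lemma B.2.

**Lemma A.4.** *With high probability, for all $l$ and $1\le j\le k$,*
$$\operatorname{row}(Z_l^{(j)})\lesssim\gamma_l^j,\qquad\operatorname{coh}(Z_l^{(j)})\lesssim\gamma_l^{2j}(t^{2j}+n^{-1/2}),\qquad\|Z_l^{(j)}\|_\star\lesssim\sqrt n\,t^2\gamma_l^j.$$
*Moreover, $\|T^{(j)}\|\lesssim t^2\gamma_L^j$ for $2\le j\le k$.*

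*Proof.* We use induction on $j$. For $j=1$, apply Lemma B.3 to $V_lJ_{l-1,0}$, together with Lemma A.2 and the inequality $\|J\|_{S_4}^2\le\|J\|\|J\|_F$. In this case $\|\cdot\|_\star$ is the spectral norm.

Let $j\ge2$, and let $X=Z_i^{(j_1)}\odot\cdots\odot Z_i^{(j_s)}$ with $|\pi|=j$. Row norms and inner products of rows multiply under $\odot$. Thus $\operatorname{row}(X)\lesssim\gamma_i^j$ and $\operatorname{coh}(X)\lesssim\gamma_i^{2j}(t^{2j}+n^{-1/2})$. We also have $\|XX^T\|_F\le\sqrt n\operatorname{row}(X)^2+n\operatorname{coh}(X)$. With Lemma B.2, this yields
$$\|X\|_F\lesssim\sqrt n\,\gamma_i^j,\qquad\|X\|_{S_4}\lesssim\sqrt{n(t^{2j}+n^{-1/2})}\,\gamma_i^j,\qquad\|X\|_\star\lesssim\sqrt n\,t^2\gamma_i^j.\tag{15}$$

Left multiplication by a matrix $B$ increases each of these norms by a factor of at most $\|B\|$. Since $j\ge2$, Lemma A.2 and (13) give
$$\sum_{i=1}^l\|J_{li}\|\gamma_i^j\le C\gamma_l^j\sum_{i=1}^l\sqrt{l-i+1}\,(\gamma_i/\gamma_l)^{j-1}\le C\gamma_l^j.\tag{16}$$
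So $H_l^{(j)}$ satisfies (15) with $\gamma_l$ in place of $\gamma_i$.

We have $Z_1^{(j)}=0$. For $l\ge2$, the matrix $V_l$ is independent of $H_{l-1}^{(j)}$. Lemma B.3 gives the first two bounds on $Z_l^{(j)}$, and $\|V_l\|\le C$ gives the third.

Finally, $T^{(j)}=\sum_p(w)_pB_p$, where $B_p$ is the reshaped $p$-th row of $H_L^{(j)}$. Both $\|\sum_pB_pB_p^T\|$ and $\|\sum_pB_p^TB_p\|$ are at most $\|H_L^{(j)}\|_\star^2$, by the choices $I=\{1\}$ and $I=\{2,\dots,j\}$. Since $\log d\le C\lambda$, Lemma B.4 gives $\|T^{(j)}\|\lesssim n^{-1/2}\|H_L^{(j)}\|_\star$. □

The remaining estimates on the certificate are deterministic.

*Proof of Theorem 5.2.* Work on the events above. Put $\theta_l=\gamma_l/\gamma_L\le C\kappa^{-(L-l)}$, and evaluate the certificate at $\rho_*=\lambda/\gamma_L$.

*Taylor terms.* Since $S\ge1$, we have $n^{-1/4}\le t^{k/2+1}$. Lemma A.4 therefore gives
$$a_{lj}\lesssim\theta_l^j,\qquad\tau_{lj}\lesssim\theta_l^j\,t^{\min\{j,\,k/2+1\}}.$$
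We claim that
$$N_{lj}\lesssim\theta_l^j\sqrt n\,t^{j+1},\qquad Q_l(\pi)\lesssim\theta_l^{|\pi|}\sqrt n\,t^{\min\{|\pi|,\,k+1\}+1}.\tag{17}$$
The bound on $N_{l1}$ is in Lemma A.2. Suppose that the bound on $N_{lj_1}$ is known. The exponent of $t$ in the first term of $Q_l(\pi)$ is then
$$j_1+1+\sum_{p\ge2}\min\{j_p,\,k/2+1\}.$$
This equals $|\pi|+1$ unless some $j_p$ with $p\ge2$ exceeds $k/2+1$. In that case $j_1$ does too, and the exponent is at least $k+3$. The second term of $Q_l(\pi)$ is $\lesssim\theta_l^{|\pi|}\le\theta_l^{|\pi|}S$. This proves the bound on $Q_l(\pi)$.

Next, (5) involves only tuples with entries below $j$. Summing as in (16) gives the bound on $N_{lj}$, so (17) follows by induction on $j$. In particular,
$$Q_l(\pi)\lesssim\theta_l^2S,\qquad Q_l'(\pi)\lesssim\theta_l^2\,nt^{k+3}=\theta_l^2\sqrt n\,\eta\qquad(|\pi|>k).$$

*Remainders.* We prove $\omega_l'\le\theta_l$ by induction on $l$, starting from $\omega_1'=0$. Suppose it holds in all layers before $l$, and put $X_i=\omega_i/\theta_i$. For $i<l$, (6) gives $R_i\lesssim\theta_i^2(X_i+S)$. By Lemma A.2 and (13), for all $l'\le l$ and large $n$,
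$$X_{l'}\le\sum_{i<l'}\mu_i(X_i+S),\qquad\mu_i=\lambda^C\kappa^{-(L-i)/2}.$$
It follows that
$$X_{l'}+S\le S\prod_{i=1}^L(1+\mu_i)\le Se^{C(\log\lambda)^2}=Sn^{o(1)}.$$
Here we used that only $O(\log\lambda)$ of the $\mu_i$ exceed 1, and that the others have bounded sum. The factor $n^{o(1)}$ does not depend on $l$. For $i\le l$, (6) now gives
$$R_i'\le n^{o(1)}\theta_i^2\big(\sqrt n\,t^2S+S^2+\sqrt n\,\eta\big)\le n^{o(1)}\theta_i^2\sqrt n\,\eta.$$
By Item 3 of Lemma A.2,
$$\omega_l'\le n^{o(1)}\eta\,\theta_l\sum_{i<l}\theta_i\le\theta_l$$
for large $n$. This closes the induction.

Inserting the bounds on $R_i'$, $\delta_i$ and $T^{(j)}$ into (7), and using $t\le\eta$, we obtain $E_k(\rho_*)\le n^{o(1)}\eta$.

*Comparison with the robustness.* The ratio $E_k(\rho)/\rho$ is nondecreasing, and $\|\delta_0\|\ge\gamma_L/C$ by Lemma A.3. So there is $\eta'=n^{o(1)}\eta$ such that
$$E_k(\rho)\le\eta'\rho\|\delta_0\|\qquad(\rho\le\rho_*)$$
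for every rival class.

Given the hidden layers, each difference of logits is a centered Gaussian of bounded variance. Hence $0<\varphi(x)\le\sqrt\lambda$ with high probability, and
$$\Delta_0:=\min_{c'\ne c}\frac{\varphi(x)}{\|\delta_0\|}\le\frac{C\sqrt\lambda}{\gamma_L}\le\frac{\rho_*}2.$$
Condition (8), Lemma A.1 and both parts of Lemma 4.1 give
$$\frac{\Delta_0}{1+\eta'}\le\rho_k\le\Delta_{\rm adv}(x;f)\le\frac{\Delta_0}{1-\eta'}.\tag{18}$$
Thus $\rho_k\ge(1-2\eta')\Delta_{\rm adv}(x;f)$. Since $\eta$ is a negative power of $n$, the theorem follows. □

### A.4 Lipschitz and curvature bounds

*Proof of Theorem 5.3.* Choose $\bar q\in(0,\sigma^2)$ with $\Psi(\bar q)>\bar q$. By (12), $q_l\ge\bar q$ for all $l\le L+1$. Therefore
$$\gamma_L\le\chi(\bar q)^{L/2},\qquad\chi(\bar q)<\sigma^2.\tag{19}$$
Each difference of logits has conditional variance $2q_{L+1}\ge2\bar q$, so $\varphi(x)\ge\lambda^{-1/2}$ with high probability. Then (18) and Lemma A.3 give
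$$\Delta_{\rm adv}(x;f)\ge1/(C\sqrt\lambda\,\gamma_L).\tag{20}$$

At the origin, $\nabla\varphi(0)=V_1^T\cdots V_L^Tw$. Its squared norm divided by $2\sigma^{2L+2}$ is a product of independent normalized chi-squared variables. This product has mean 1 and second moment $(1+2/n)^L(1+2/d)\to1$. So $\operatorname{Lip}(\varphi)\ge\|\nabla\varphi(0)\|\ge\sigma^L$ with high probability.

Also $\varphi(0)=0$ and $|\varphi|\le\|w\|_1\le C\sqrt n$. At the point $\nabla\varphi(0)/\operatorname{Lip}(\nabla\varphi)$, the value of $\varphi$ is at least $\|\nabla\varphi(0)\|^2/(2\operatorname{Lip}(\nabla\varphi))$. Hence $\operatorname{Lip}(\nabla\varphi)\ge\sigma^{2L}/(C\sqrt n)$.

The second and third quantities in the theorem are thus $\lesssim n^{1/4}\sigma^{-L}$. By (1) and (11), $\rho_P$ is at most the third. Comparison with (19) and (20) settles these three.

For the fourth, let $l\ge2$ and condition as in Lemma A.3. The matrix $D_lV_lP_{l-1}$ has the norm of a matrix with $n-1$ independent columns $o_p\sim\mathcal N(0,\sigma^2D_l^2/n)$. Testing on $o_1$ gives
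$$\|D_lV_l\|^2\ge\|o_1\|^2+\sum_{p\ge2}\frac{(o_p\cdot o_1)^2}{\|o_1\|^2}.$$
By Bernstein's inequality, the two terms concentrate at $\sigma^2\operatorname{tr}D_l^2/n$ and $\sigma^2\operatorname{tr}D_l^4/\operatorname{tr}D_l^2$. The second value is at least the first by Cauchy–Schwarz, and the first concentrates at $\chi_l$. So $\|D_lV_l\|^2\ge\frac32\chi_l$, except with probability $e^{-\Omega(n)}$.

Moreover, with high probability $\|w\|\ge1/C$ and $\|D_1V_1\|\ge\|J_{10}\|_F/\sqrt n\ge1/C$, by Lemma A.3 for one layer. The fourth quantity is therefore $\lesssim(2/3)^{L/2}/\gamma_L$, and (20) finishes the proof. □

## B Auxiliary results

**Lemma B.1.** *Let $y=Xv$ with $\|v\|\le1$, and let $F=\{p:y_p^2>2\operatorname{coh}(X)\}$. Then $\|y_F\|^2\le2\operatorname{row}(X)^2$.*

*Proof.* Gershgorin's theorem, applied to the Gram matrix of the rows in $F$, gives
$$\|y_F\|^2\le\operatorname{row}(X)^2+|F|\operatorname{coh}(X)\le\operatorname{row}(X)^2+\tfrac12\|y_F\|^2.\qquad□$$

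Let $X$ be an $n\times d^j$ matrix and let $I\subseteq\{1,\dots,j\}$. Reshape the $p$-th row of $X$ into a matrix $X_{p,I}$, whose rows are indexed by the tensor indices in $I$ and whose columns are indexed by the others. Define
$$\|X\|_\star=\max_{I\ne\emptyset}\Big\|\sum_pX_{p,I}X_{p,I}^T\Big\|^{1/2}.$$

**Lemma B.2.** *This is a norm, $\|BX\|_\star\le\|B\|\|X\|_\star$, and*
$$\|X\odot X'\|_\star\le\max\{\|X\|_\star\operatorname{row}(X'),\ \operatorname{row}(X)\|X'\|_\star\}.$$

*Proof.* The term for $I$ is the supremum, over unit vectors $v$, of the Frobenius norm of the matrix with rows $v^TX_{p,I}$. This gives the first two claims.

For the third, split $I$ into the parts $I_1,I_2$ belonging to the two factors, so that $(X\odot X')_{p,I}=X_{p,I_1}\otimes X'_{p,I_2}$. By symmetry, assume $I_1\ne\emptyset$. Then
$$\sum_pX_{p,I_1}X_{p,I_1}^T\otimes X'_{p,I_2}(X'_{p,I_2})^T\preceq\operatorname{row}(X')^2\sum_pX_{p,I_1}X_{p,I_1}^T\otimes\mathrm{Id}.\qquad□$$

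**Lemma B.3.** *Let $V$ have at most $n$ rows and $m$ columns, with independent $\mathcal N(0,\sigma^2/m)$ entries. Let $H$ be a fixed matrix with $n^{O(1)}$ columns. Except with probability smaller than every power of $1/n$,*
$$|VH|_{\max}\lesssim\frac{\operatorname{row}(H^T)}{\sqrt m},\qquad\operatorname{row}(VH)\lesssim\frac{\|H\|_F}{\sqrt m},\qquad\operatorname{coh}(VH)\lesssim\frac{\|H\|_{S_4}^2}{m}.$$

*Proof.* Let $v_p$ be a row of $V$ and let $B$ be independent of it. Gaussian concentration gives $\|Bv_p\|\le(1+\lambda)\sigma\|B\|_F/\sqrt m$, except with probability $e^{-\lambda^2/2}$.

For the first bound, take $B$ to be a transposed column of $H$. For the second, take $B=H^T$. For the third, bound $HH^Tv_{p'}$ in this way, and then its inner product with the independent row $v_p$. A union bound finishes the proof. □

**Lemma B.4** (Tropp [2012, Theorem 1.5]). *Let $B_p$ be fixed $d_1\times d_2$ matrices, and let $\xi_p$ be independent standard Gaussians. Put $\nu=\max\{\|\sum_pB_pB_p^T\|,\|\sum_pB_p^TB_p\|\}$. Then for all $s\ge0$,*
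$$\mathbb P\Big(\Big\|\sum_p\xi_pB_p\Big\|\ge s\Big)\le(d_1+d_2)\,e^{-s^2/(2\nu)}.$$
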